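# Optimal uniform convergence of the smooth calibration error for any number of classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration measured on training data is useful only if it carries over to new data. Futami and Nitanda bounded the generalization gap of the smooth calibration error (CE) uniformly over a class of binary predictors, and left the multiclass case open. We determine the worst-case gap for every number of classes $K$. With $n$ samples and Rademacher complexity at most $r\le1$, it has order $r+n^{-1/2}$ for $K=2$, order $r+\sqrt{\log(e+nr)/n}$ for $K=3$, and order $r+n^{-1/2}(1+nr)^{(K-3)/(2K-4)}$ for $K\ge4$. The upper bound has a universal constant, and the lower bound matches it for each fixed $K$ with no logarithmic loss. In particular, the gap is $O(\sqrt{r+1/n})$ for all $K$, although the empirical smooth CE can have a bias of order $n^{-1/(K-1)}$. We also find the exact rates for classes of polynomial entropy and apply the bound to multiclass kernel boosting.

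## 1 Introduction

A probabilistic classifier is calibrated if, given its prediction, the label follows the predicted distribution. The *smooth calibration error* (CE) [13, 4] measures the failure of this property by correlating the residual with Lipschitz functions of the prediction, called witnesses.

Futami and Nitanda [10] studied whether a small smooth CE on the training data implies a small smooth CE on new data. For two classes, their Theorem 1 bounds the train–test gap by an entropy integral of the predictor class, with no term for the witnesses. Their Theorem 2 gives a Rademacher complexity bound. They list the restriction to two classes as a limitation.

Removing this restriction changes the problem. With $K\ge4$ classes, the empirical smooth CE of a single perfectly calibrated predictor can be of order $n^{-1/(K-1)}$. Any argument based on uniform convergence over all witnesses must pay this amount. We therefore ask: *how much can a class of predictors overfit the smooth CE when there are $K$ classes?*

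We answer this in two steps. First, we show that the witnesses need to be controlled only down to a resolution set by the entropy of the predictor class. This gives a covering number bound and a Rademacher bound for every $K$ (Section 3). Second, we construct classes that attain these bounds (Section 4). When the Rademacher complexity has order $n^{-1/2}$, the exact worst-case rates are as follows.

| $K=2$ | $K=3$ | $K=4$ | fixed $K\ge4$ | worst $K$ |
|---|---|---|---|---|
| $n^{-1/2}$ | $\sqrt{\log n/n}$ | $n^{-3/8}$ | $n^{-(K-1)/(4K-8)}$ | $n^{-1/4}$ |

Thus the binary rate of [10] is optimal and fails for every $K\ge3$, but the exponent never drops below $1/4$.

## 2 Preliminaries

### 2.1 Problem setting of multiclass classification

Let $K\ge2$ and $d=K-1$. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$. The norm $\|\cdot\|$ is Euclidean, and $\|h\|_\infty=\sup_v\|h(v)\|$ for a function $h$.

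Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$, and let $\mathcal F$ be a class of predictors $f:\mathcal X\to\Delta$. The training and test sets $S_{\rm tr},S_{\rm te}\sim\mathcal D^n$ are independent. All suprema are assumed measurable. We write $\mathcal N(\epsilon)$ for the $\epsilon$-covering number of $\mathcal F$ in $\|\cdot\|_\infty$. The Rademacher complexity is
$$\mathfrak R=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_i\cdot f(X_i),$$
where the $\varepsilon_i$ are independent and uniform on $\{\pm1\}^K$. For $K=2$, this is within a factor of two of the usual scalar complexity. Constants $c,C>0$ are universal unless stated otherwise.

### 2.2 Calibration metrics

**Definition 1 (Smooth CE).** Let $\mathcal H$ be the set of $\frac12$-Lipschitz maps $h:\Delta\to\mathbb R^K$ with $\|h\|_\infty\le1/\sqrt2$. Put $\ell_h(v,y)=h(v)\cdot(e_y-v)$ and
$$\mathrm{smCE}(f,\mathcal D)=\sup_{h\in\mathcal H}\mathbb E\,\ell_h(f(X),Y).$$
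For a sample $S$, $\mathrm{smCE}(f,S)$ is defined using its empirical distribution.

For $K=2$, the difference $h_1-h_2$ ranges over all 1-Lipschitz functions of $v_1$ with values in $[-1,1]$. Definition 1 is then exactly the smooth CE of [4, 10]. For general $K$, it is a Euclidean version of full smooth calibration [11].

The class $\mathcal H$ is symmetric, and for $h,h'\in\mathcal H$,
$$|\ell_h|\le1,\qquad|\ell_h(u,y)-\ell_h(v,y)|\le2\|u-v\|,\qquad|\ell_h-\ell_{h'}|\le\sqrt2\,\|h-h'\|_\infty.\tag{1}$$

## 3 Uniform convergence of the smooth CE

We study the two gaps
$$G_{\rm te}=\sup_{f\in\mathcal F}\big|\mathrm{smCE}(f,S_{\rm te})-\mathrm{smCE}(f,S_{\rm tr})\big|,\qquad G_{\rm pop}=\sup_{f\in\mathcal F}\big(\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(f,S_{\rm tr})\big)_+.$$
The first is the quantity in Theorem 1 of [10]. The second is the amount by which the training CE can understate the population CE.

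Jensen's inequality gives $\mathrm{smCE}(f,\mathcal D)\le\mathbb E\,\mathrm{smCE}(f,S_{\rm te})$ for each fixed $f$. Hence $\mathbb EG_{\rm pop}\le\mathbb EG_{\rm te}$. Replacing one observation changes either gap $G$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$G\le\mathbb EG+2\sqrt{\log(1/\delta)/n}.\tag{2}$$
It therefore suffices to bound $\mathbb EG_{\rm te}$. The proofs for this section are in Appendix A. Define
$$\kappa_K(m)=\begin{cases}1&K=2,\\ \sqrt{\log(em)}&K=3,\\ m^{\frac12-\frac1{K-1}}&K\ge4,\end{cases}\qquad\psi_K(x)=\begin{cases}1&K=2,\\ \sqrt{\log(e+x)}&K=3,\\ (1+x)^{\frac{K-3}{2K-4}}&K\ge4,\end{cases}$$
and let $\Psi_K(r,n)=r+\psi_K(nr)/\sqrt n$.

**Theorem 1.** There is a universal constant $C$ such that, for all $K,n,\mathcal D,\mathcal F$,
$$\mathbb EG_{\rm te}\le C\,\mathfrak R+C\inf_{\epsilon>0}\Big(\epsilon+\frac{\kappa_K(1+\log\mathcal N(\epsilon))}{\sqrt n}\Big).$$

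Our main result uses the Rademacher complexity alone.

**Theorem 2.** There is a universal constant $C$ such that $\mathbb EG_{\rm te}\le C\,\Psi_K(\mathfrak R,n)$ for all $K,n,\mathcal D,\mathcal F$. Consequently, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathrm{smCE}(f,\mathcal D)\le\mathrm{smCE}(f,S_{\rm tr})+C\,\Psi_K(\mathfrak R,n)+2\sqrt{\log(1/\delta)/n}.$$

*Proof outline.* Cover $\mathcal F$ by $e^m$ predictors, and approximate each witness from a set of the same size. The approximation error is $O(m^{-1/d})$. Chaining controls the approximating witnesses at cost $\mathfrak R+\kappa_K(m)/\sqrt n$. The remainders stay inside the supremum that defines the smooth CE. The resulting functional has bounded differences of order $m^{-1/d}/n$, so the union bound over the cover costs only $m^{1/2-1/d}/\sqrt n$. ∎

Since $G_{\rm te}\le1$ and $\psi_K(x)\le\sqrt{1+x}$, Theorem 2 gives, for every $K$,
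$$\mathbb EG_{\rm te}\le C\sqrt{\mathfrak R+1/n}.\tag{3}$$

For $K=2$, Theorem 2 gives $C(\mathfrak R+n^{-1/2})$. Together with Dudley's entropy bound and the $O(n^{-1/2})$ estimate for a fixed predictor [4], this recovers the rates in Theorems 1 and 2 of [10].

For larger $K$, the population bound has to be one-sided. When $K\ge4$, Lemma 5 with $M\asymp n$ gives a calibrated predictor whose expected empirical CE is at least $c_Kn^{-1/(K-1)}$.

Both proofs apply unchanged to any nonempty subclass of $\mathcal H$. For example, witnesses whose coordinates take values in $[-1,1]$ and are 1-Lipschitz in $\ell_1$ belong to $2K\mathcal H$. The bounds hold for them with an extra factor $2K$.

## 4 Optimality and case studies

### 4.1 A matching lower bound

**Theorem 3.** For every $K\ge2$ there is $c_K>0$ with the following property. For all $n\ge1$ and $r\in[0,1]$, there are $\mathcal D$ and $\mathcal F$ with $\mathfrak R\le r$ and
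$$\mathbb EG_{\rm te}\ge\mathbb EG_{\rm pop}\ge c_K\,\Psi_K(r,n).$$
If $K\ge nr$, the right-hand side can be replaced by $c\sqrt{r+1/n}$ with $c$ universal.

*Proof outline.* Start from a calibrated predictor whose values fill a curve through $M$ small cubes. Sliding the predictions slightly along the curve has the same effect as transporting a small mass over a much longer distance. A class of such slides has low complexity, yet it can cancel most of the sampling noise in the training CE. The cancelled noise then appears as miscalibration in the population. The proofs for this section are in Appendix B. ∎

### 4.2 Case study I: Classes of polynomial entropy

**Corollary 1.** Fix $K$ and $0<p<2$. Over all distributions and all classes with $\log\mathcal N(\epsilon)\le\epsilon^{-p}$ for every $\epsilon>0$, the worst-case value of either expected gap has order
$$n^{-1/2}\quad(K=2),\qquad\sqrt{\log(en)/n}\quad(K=3),\qquad n^{-1/\left(2+p\frac{K-3}{K-1}\right)}\quad(K\ge4).$$

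These classes have a finite entropy integral. An inequality of the form in Theorem 1 of [10] would give the rate $n^{-1/2}$ for them. No such inequality can therefore hold for any $K\ge3$, even with constants depending on $K$.

### 4.3 Case study II: Kernel boosting

Let $k$ be a positive definite kernel with $k(x,x)\le1$. Start from $g^{(0)}=0$ and use a stepsize $0<w\le1$. Multiclass kernel boosting with the cross-entropy loss sets $f^{(t)}=\mathrm{softmax}\circ g^{(t)}$ and
$$g^{(t+1)}=g^{(t)}-\frac wn\sum_{i=1}^nk(X_i,\cdot)\big(f^{(t)}(X_i)-e_{Y_i}\big).$$

**Corollary 2.** Let $r=\sqrt{\pi wTK\log K/n}$. With probability at least $1-\delta$, for all $t\le T$,
$$\mathrm{smCE}(f^{(t)},\mathcal D)\le\mathrm{smCE}(f^{(t)},S_{\rm tr})+C\,\Psi_K(r,n)+2\sqrt{\log(1/\delta)/n}.$$

Thus $O(wTK\log K/\epsilon^4+\log(e/\delta)/\epsilon^2)$ samples make the training CE a valid upper estimate to within $\epsilon$. This is polynomial in $K$ and needs no margin assumption.

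## 5 Related work

The closest work is [10]. Fujisawa and Futami [8] use Rademacher bounds for the binary smooth CE to study regularized empirical risk minimization. Shabat, Cohen and Mansour [17] study uniform convergence of binned multicalibration.

The train–test gap changes sign when the two samples are exchanged. Combining this with bounded differences removes the witness complexity for a finite predictor class. This idea appears in [10], and Futami and Fujisawa [9] develop it into information-theoretic bounds for general optimization-valued objectives. We use it in Appendix A.4.

Applied directly to a single net, that idea gives $\epsilon+\sqrt{(1+\log\mathcal N(\epsilon))/n}$. With a Sudakov-type bound on empirical nets, it is already enough for (3). When $\mathfrak R\asymp n^{-1/2}$, it yields $n^{-1/4}$, while covering all witnesses yields at best $n^{-1/(K-1)}$. Theorem 2 is polynomially smaller than both for every $K\ge4$.

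Multiclass smooth calibration is studied in [12, 11]. Gopalan, Hu and Rothblum [11] show that testing it requires exponentially many samples in $K$. This is consistent with our results, because a calibrated predictor need not have a small training CE.

Our composition estimate follows the approach of Maurer [16] and of Chu and Raginsky [6], who obtain chain rules from the majorizing measure theorem and the Bednorz–Latała theorem [2]. The factor $\sqrt{\log}$ for $K=3$ is that of the Ajtai–Komlós–Tusnády matching theorem [1, 5, 18]. We need its upper bound uniformly over a class of point configurations. Lemma 3 provides this using Birman–Solomyak partitions [3] and Dorronsoro's estimate [7]. The stopping argument in Lemma 5 adapts the matching lower bound of [1], as presented in [18].

## 6 Conclusion and limitation

We determined the worst-case generalization gap of the smooth CE for every number of classes. Several limitations remain. For $K=2$, we show that the known rate is optimal but do not improve its constants. The constant in the lower bound depends on $K$ when $K<nr$. Finally, the bounds control only the gap. Which training algorithms make the multiclass training CE small is a separate question.

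## A Proofs for Section 3

All constants in this appendix are universal. For a list $u=(u_i)_{i\le p}$ of numbers or vectors, put $|u|_q=(p^{-1}\sum_i\|u_i\|^q)^{1/q}$. The notation $\mathrm{dist}$ refers to $|\cdot|_2$.

### A.1 Auxiliary lemmas

The first lemma is the Kolmogorov–Tikhomirov estimate [14], with a constant independent of $K$.

**Lemma 1.** For every $m\ge1$ there is $\mathcal H_m\subset\mathcal H$ with $|\mathcal H_m|\le e^m$ such that every $h\in\mathcal H$ is within $Cm^{-1/d}$ of $\mathcal H_m$ in $\|\cdot\|_\infty$.

*Proof.* Let $s=24m^{-1/d}$. If $s\ge1$, take $\mathcal H_m=\{0\}$. Otherwise, a maximal $s$-separated set $\{v_j\}\subset\Delta$ has at most $(3/s)^d$ points. Since $\Delta$ is connected, we can order these points so that each after the first is within $2s$ of an earlier one.

Round each $h(v_j)$ to a nearest point of a maximal $s$-separated subset of the unit ball of $\mathbb R^K$. The first rounded value has at most $(3/s)^K$ possibilities. Each later value is within $3s$ of a specified earlier one, so it has at most $7^K$ possibilities. The logarithm of the number of patterns is thus at most $3K(3/s)^d\le(24/s)^d=m$. Witnesses with the same pattern differ by at most $3s$. Choose one witness for each pattern. ∎

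**Lemma 2.** Let $\sigma\in\mathbb R^p$ satisfy $\Pr(|\sigma\cdot w|>x)\le2e^{-x^2/4}$ for every Euclidean unit vector $w$ and every $x>0$. Let $b\ge1$. For $k\ge0$, let $B_k$ be a union of at most $\exp(b2^k)$ subspaces of $\mathbb R^p$, each of dimension at most $b2^k$. Then every $U\subset\mathbb R^p$ satisfies
$$\mathbb E\sup_{u\in U}\frac{|\sigma\cdot u|}p\le C\sqrt{\frac bp}\,\sup_{u\in U}\Big(|u|_2+\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(u,B_k)\Big).$$

*Proof.* Set $B_{-1}=\{0\}$. Let $W_k$ be the supremum of $|\sigma\cdot w|$ over unit vectors $w\in B_k+B_{k-1}$. Taking a $\frac12$-net in each of the subspaces involved gives
$$\Pr(W_k>x)\le2(5e)^{2b2^k}e^{-x^2/16}.$$
A union bound over $k$ shows that $\mathbb E\sup_kW_k/\sqrt{b2^k}\le C$.

We may assume that the right-hand side of the claim is finite. Let $u_k$ be a nearest point to $u$ in $B_k$. Then $u_k\to u$, and
$$|\sigma\cdot u|\le\sqrt p\sum_{k\ge0}W_k\,|u_k-u_{k-1}|_2.$$
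The triangle inequality finishes the proof. ∎

### A.2 Approximation in the plane

For $K=3$, Lemma 1 alone would give $\log m$ in place of $\sqrt{\log m}$. The next lemma removes this loss.

**Lemma 3.** To each $a\in([0,1)^2)^p$ and $k\ge0$ one can assign a subspace $E_k(a)\subset\mathbb R^p$ of dimension at most $C2^k$ with the following property. For every 1-Lipschitz $g:[0,1)^2\to\mathbb R$ and every $t\in([0,1)^2)^p$, there are numbers $b_k\ge0$ with $\sum_kb_k^2\le C$ such that
$$\mathrm{dist}\big((g(t_i))_i,E_k(a)\big)\le C|t-a|_2+2^{-k/2}b_k\qquad\text{for all }k\text{ and }a.$$

*Proof.* **Step 1: an expansion.** Let $Q$ range over the half-open dyadic squares in $Q_0=[0,1)^2$, and let $l_Q$ be the side length. Let $P_Q$ be the $L^2(Q)$ projection onto affine functions. Set
$$c_Q=l_Q^{-1}\|g-P_Qg\|_{L^2(Q)}\le l_Q.$$
Let $D_Q$ equal $P_{Q'}g-P_Qg=P_{Q'}(g-P_Qg)$ on each child $Q'$ of $Q$, and zero outside $Q$. Equivalence of norms on affine functions gives $|D_Q|\le Cc_Q$, and also $|g-P_Qg|\le Cl_Q$ on $Q$. Hence $g=P_{Q_0}g+\sum_QD_Q$ at every point.

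**Step 2: a weighted square sum.** We first recall the proof of Dorronsoro's estimate
$$\sum_{Q'\subset Q}c_{Q'}^2\le Cl_Q^2.\tag{4}$$
Extend $g$ to a Lipschitz function on the plane, subtract its value at the centre of $Q$, and multiply by a cutoff equal to one on $Q$. This gives a compactly supported $u$ with $\|\nabla u\|_{L^2}\le Cl_Q$.

Split the Fourier transform of $u$ at $\|\zeta\|=2^j$. Apply the second-order Poincaré inequality to the low frequencies, and the $L^2$ contractivity of $1-P_{Q'}$ to the high frequencies. This gives
$$\sum_{Q'\subset Q,\ l_{Q'}=2^{-j}}c_{Q'}^2\le C\int\min(4^j,4^{-j}\|\zeta\|^4)\,|\hat u(\zeta)|^2\,d\zeta.$$
The sum over $j$ is at most $C\|\nabla u\|_{L^2}^2$, which proves (4).

Let $\mu$ be the empirical measure of $t$. Put $\beta_Q=l_Q\sqrt{\mu(3Q)}$, where $3Q$ is the concentric square of side $3l_Q$. By the weak $(1,1)$ maximal inequality, the squares with $\mu(3Q)>\lambda^2l_Q^2$ cover an area of at most $C\min(1,\lambda^{-2})$. Apply (4) to the maximal such squares and integrate over $\lambda>0$:
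$$\sum_Q\frac{c_Q^2}{l_Q^2}\,\beta_Q=\int_0^\infty\sum_{Q:\ \mu(3Q)>\lambda^2l_Q^2}c_Q^2\,d\lambda\le C.\tag{5}$$

**Step 3: the subspace.** Let $q=2^k$, and let $\nu$ be the empirical measure of $a$. Call $Q$ *heavy* if $l_Q\sqrt{\nu(Q)}>1/q$, and *light* otherwise. There are at most $\sum_j\min(4^j,q^24^{-j})\le Cq$ heavy squares.

Take the span of the affine functions and of the functions that are supported on a heavy square and affine on each of its children. Let $E_k(a)$ consist of the evaluations of this span at $a_1,\dots,a_p$. Its dimension is at most $Cq$, and it does not depend on $g$ or $t$.

**Step 4: the error.** Approximate $g(t_i)$ by $(P_{Q_0}g+\sum_{Q\text{ heavy}}D_Q)(a_i)$. Put $\delta_i=\|t_i-a_i\|$, and let $\mathcal Q_i$ be the set of light squares $Q\ni a_i$ with $l_Q>\delta_i$. The squares $Q\ni a_i$ with $l_Q\le\delta_i$ satisfy $\sum c_Q\le2\delta_i$. The error at $i$ is therefore at most
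$$C\delta_i+C\sum_{Q\in\mathcal Q_i}c_Q.$$

Let $p_Q$ be the fraction of indices $i$ with $Q\in\mathcal Q_i$, and put $w_Q=l_Q\sqrt{p_Q}$. Such an index has $a_i\in Q$ and $t_i\in3Q$. Hence $w_Q\le l_Q\sqrt{\nu(Q)}$ and $w_Q\le\min(1/q,\beta_Q)$.

The quantity $l_Q\sqrt{\nu(Q)}$ drops by a factor of at least two from a square to a child. Thus $\sum_{Q\in\mathcal Q_i}(qw_Q)^{1/2}\le\sum_{j\ge0}2^{-j/2}\le4$. By Cauchy–Schwarz,
$$\frac1p\sum_i\Big(\sum_{Q\in\mathcal Q_i}c_Q\Big)^2\le4\sum_{Q:\,p_Q>0}\frac{c_Q^2\,p_Q}{(qw_Q)^{1/2}}\le\frac4q\sum_Q\frac{c_Q^2}{l_Q^2}\,q^{1/2}\min(1/q,\beta_Q)^{3/2}.$$
Define $b_k^2$ as a sufficiently large constant times the last sum over $Q$. This sum does not depend on $a$. Since $\sum_k2^{k/2}\min(2^{-k},\beta)^{3/2}\le C\beta$ for all $\beta\ge0$, inequality (5) gives $\sum_kb_k^2\le C$. ∎

### A.3 A composition bound

Condition on the $2n$ observations $(x_i,y_i)$ of $S_{\rm tr}$ and $S_{\rm te}$. Let
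$$T=\{(f(x_i))_{i\le2n}:f\in\mathcal F\}\subset\Delta^{2n},\qquad\hat R=\mathbb E_\varepsilon\sup_{t\in T}\frac1{2n}\sum_i\varepsilon_i\cdot t_i.$$
Splitting the sum into two halves shows that $\mathbb E\hat R\le\mathfrak R$.

We use the Bednorz–Latała theorem [2, Theorem 1.1], combined with the majorizing measure theorem [18], in the following form.

> For every nonempty bounded $U\subset\mathbb R^q$ there are sets $A_k\subset\mathbb R^q$ with $|A_k|\le2^{2^k}$ such that each $u\in U$ admits $\bar u\in\mathbb R^q$ with
> $$\|u-\bar u\|_{\ell_1}+\sum_{k\ge0}2^{k/2}\min_{a\in A_k}\|\bar u-a\|\le C\,\mathbb E\sup_{v\in U}\varepsilon\cdot v,$$
> where $\varepsilon$ is uniform on $\{\pm1\}^q$.

Apply this to $T\subset\mathbb R^{2nK}$ and project each block of $K$ coordinates onto $\Delta$. The projection is 1-Lipschitz and fixes $\Delta$. We obtain sets $A_k\subset\Delta^{2n}$ and, for each $t\in T$, points $\bar t\in\Delta^{2n}$ and $t^k\in A_k$ with
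$$|t-\bar t|_1\le C\hat R,\qquad\sum_k2^{k/2}|\bar t-t^k|_2\le C\sqrt n\,\hat R.\tag{6}$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and set $\sigma_{n+i}=-\sigma_i$. By Hoeffding's inequality, $\sigma\in\mathbb R^{2n}$ satisfies the hypothesis of Lemma 2. Write $u(t,h)=(\ell_h(t_i,y_i))_{i\le2n}$.

**Lemma 4.** For every $m\ge1$,
$$\mathbb E_\sigma\sup_{t\in T,\,h\in\mathcal H_m}\frac{|\sigma\cdot u(t,h)|}{2n}\le C\Big(\hat R+\frac{\kappa_K(m)}{\sqrt n}\Big).$$

*Proof.* By (1) and (6), replacing $t$ by $\bar t$ costs at most $C\hat R$. We apply Lemma 2 to the vectors $u=u(\bar t,h)$, which satisfy $|u|_2\le1$. The sets $B_k$ are chosen as follows.

*Levels with $2^k\ge m$.* Take the lines through $u(a,h')$ for $a\in A_k$ and $h'\in\mathcal H_m$. Then $\mathrm{dist}(u,B_k)\le2|\bar t-t^k|_2$.

*Levels with $2^k<m$, when $K\ne3$.* Use $\mathcal H_{2^k}$ in place of $\mathcal H_m$. Then $\mathrm{dist}(u,B_k)\le2|\bar t-t^k|_2+C2^{-k/d}$. Since $|\frac12-\frac1d|\ge\frac16$, we have $\sum_{2^k<m}2^{k(1/2-1/d)}\le C\kappa_K(m)$.

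*Levels with $2^k<m$, when $K=3$.* Identify $\Delta$ with a triangle in $[0,1)^2$ by a similarity. Each $\ell_h(\cdot,y)$ extends to a $C$-Lipschitz function on the square. Take the union over $a\in A_k$ of the spaces
$$\{(w^{y_i}_i)_{i\le2n}:w^1,w^2,w^3\in E_k(a)\}.$$
Lemma 3, applied once for each label, gives $\mathrm{dist}(u,B_k)\le C|\bar t-t^k|_2+2^{-k/2}b_k$ with $\sum_kb_k^2\le C$. By Cauchy–Schwarz, $\sum_{2^k<m}b_k\le C\sqrt{\log(em)}$.

For every $K$, inequality (6) now gives $\sum_k2^{k/2}\mathrm{dist}(u,B_k)\le C(\sqrt n\,\hat R+\kappa_K(m))$. Lemma 2 applies with a universal $b$ and proves the claim. ∎

### A.4 Proofs of Theorems 1 and 2

The smooth CE on the half-sample $\{i:\sigma_i=1\}$ is
$$\Phi_t(\sigma)=\sup_{h\in\mathcal H}\frac1{2n}\sum_{i=1}^{2n}(1+\sigma_i)\,\ell_h(t_i,y_i).$$
By exchangeability, $\mathbb EG_{\rm te}=\mathbb E\Gamma$, where $\Gamma=\mathbb E_\sigma\sup_{t\in T}|\Phi_t(\sigma)-\Phi_t(-\sigma)|$.

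Suppose that $T$ has an $\epsilon$-cover in $|\cdot|_1$ by at most $e^m$ points of $\Delta^{2n}$, where $m\ge1$. We claim that
$$\Gamma\le C\Big(\hat R+\epsilon+\frac{\kappa_K(m)}{\sqrt n}\Big).\tag{7}$$

For each $h\in\mathcal H$, fix a nearest point $h^\circ\in\mathcal H_m$. Define
$$\tilde\Phi_t(\sigma)=\sup_{h\in\mathcal H}\frac1{2n}\sum_{i=1}^{2n}\Big[\ell_h(t_i,y_i)+\sigma_i(\ell_h-\ell_{h^\circ})(t_i,y_i)\Big].$$
We have $|\Phi_t(\sigma)-\tilde\Phi_t(\sigma)|\le\max_{h\in\mathcal H_m}|\sigma\cdot u(t,h)|/(2n)$. By Lemma 4, replacing $\Phi$ by $\tilde\Phi$ in $\Gamma$ costs at most $C(\hat R+\kappa_K(m)/\sqrt n)$.

By (1), $\tilde\Phi_t$ is 6-Lipschitz in $t$ for $|\cdot|_1$. Replacing $T$ by the cover therefore costs at most $12\epsilon$.

For fixed $t$, the function $\sigma\mapsto\tilde\Phi_t(\sigma)-\tilde\Phi_t(-\sigma)$ is odd, so it has mean zero. By Lemma 1 and (1), flipping one of the $n$ independent signs changes it by at most $Cm^{-1/d}/n$. By McDiarmid's inequality, it is sub-Gaussian with parameter $Cm^{-1/d}/\sqrt n$. The expected maximum of its absolute value over the cover is at most
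$$Cm^{1/2-1/d}/\sqrt n\le C\kappa_K(m)/\sqrt n.$$
This proves (7). Theorem 1 follows by taking $m=1+\log\mathcal N(\epsilon)$.

For Theorem 2, let $m=2^k$. By (6), $A_k$ is a cover of $T$ with $\epsilon=C\hat R(1+\sqrt{n/m})$. Taking expectations in (7) gives
$$\mathbb EG_{\rm te}\le C\Big(\mathfrak R+\frac{n\mathfrak R\,m^{-1/2}+\kappa_K(m)}{\sqrt n}\Big).$$
For $K\le3$, choose $m$ within a factor of two of $(1+n\mathfrak R)^2$. For $K\ge4$, choose $m$ within a factor of two of $(1+n\mathfrak R)^{d/(d-1)}$. In each case both terms in the numerator are at most $C\psi_K(n\mathfrak R)$. The high-probability statement follows from (2). ∎

## B Proofs for Section 4

In Sections B.1 and B.2, we assume $K\ge3$, and constants may depend on $K$. Let $M=2^{Jd}\le n$ with $J\ge2$, and put $s=2^{-J}=M^{-1/d}$.

### B.1 A calibrated predictor on a curve

Fix a similarity $\iota$ from $[0,1]^d$ into $\{v\in\Delta:\min_yv_y\ge1/(2K)\}$. Order the $M$ dyadic cubes of side $s$ so that consecutive cubes share a face.

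Define a curve $\gamma:[0,1]\to[0,1]^d$ that spends time $1/M$ in each cube. Within a cube, it moves at constant speed from the centre of the entry face to the centre of the cube, and then to the centre of the exit face. The missing leg is omitted in the first and last cubes. The curve is $Ms$-Lipschitz.

Let $\tau$ be uniform on $[0,1]$, and put $\Omega=\gamma(\tau)$ and $V=\iota(\Omega)$. Given $\tau$, draw $Y$ from the distribution $V$. Then $\mathbb E\ell_h(V,Y)=0$ for every $h$. Moreover, $\Pr(\Omega\in Q)=l_Q^d$ for every dyadic cube $Q$ of side $l_Q\ge s$.

For a dyadic cube $Q$ with lower corner $q$, define
$$\phi_Q(\omega)=l_Q\prod_{j=1}^d\Lambda\Big(\frac{\omega_j-q_j}{l_Q}\Big),\qquad\Lambda(x)=(\min(x,1-x))_+.$$
This function is 1-Lipschitz and supported on $Q$. Let $\mathcal G$ be the set of 1-Lipschitz functions in the span of $\{\phi_Q:l_Q\ge4s\}$. These functions vanish on the boundary of the unit cube. Hence they are bounded by one, and $\mathcal G$ is the unit ball of a normed space of dimension at most $M$.

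For $n$ independent copies of $(\tau,Y)$, put
$$\xi(g)=\frac1n\sum_{i=1}^ng(\Omega_i)\big(\mathbf 1\{Y_i=1\}-V_{i,1}\big).$$
Let $\Pi$ be the projection onto the image of $\iota$, and set $h_g(v)=c_0\,g(\iota^{-1}\Pi v)\,e_1$. The map $g\mapsto h_g$ is linear. For a small constant $c_0>0$, it sends $\mathcal G$ into $\mathcal H$, and
$$\frac1n\sum_i\ell_{h_g}(V_i,Y_i)=c_0\,\xi(g).\tag{8}$$

**Lemma 5.** $\mathbb E\sup_{g\in\mathcal G}\xi(g)\ge c\,\kappa_K(M)/\sqrt n$.

*Proof.* Let $Q$ have side $l\ge4s$. On the concentric cube of side $l/2$, which has probability $(l/2)^d$, we have $\phi_Q\ge4^{-d}l$. Thus $\xi(\phi_Q)$ is an average of independent centred variables that are bounded by $l$ and have variance of order $l^{2+d}$. Since $nl^d\ge1$, we have $\mathbb E\xi(\phi_Q)^4\le C(\mathbb E\xi(\phi_Q)^2)^2$. With Hölder's inequality, this gives
$$\mathbb E\,\xi(\phi_Q)^2\le l^{2+d}/n,\qquad\mathbb E|\xi(\phi_Q)|\ge c\,l^{1+d/2}/\sqrt n.\tag{9}$$

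If $d\ge3$, take $g=\sum_{l_Q=4s}\mathrm{sign}(\xi(\phi_Q))\phi_Q\in\mathcal G$. By (9), $\mathbb E\xi(g)\ge cM^{1/2-1/d}/\sqrt n$.

Now let $d=2$. Fix a small constant $a\in(0,\frac12]$ and put $\alpha=a/\sqrt J$. Set $g_0=0$. For $j=0,\dots,J-2$, call a square of side $2^{-j}$ *active* if $\|\nabla g_j\|\le\frac12$ throughout its interior, and set
$$g_{j+1}=g_j+\alpha\sum_{Q\text{ active},\ l_Q=2^{-j}}\mathrm{sign}(\xi(\phi_Q))\,\phi_Q.$$
By induction, $\|\nabla g_j\|\le\frac12+\alpha\le1$ almost everywhere, so $g_j\in\mathcal G$.

The gradients $\nabla\phi_Q$ are orthogonal in $L^2$. Indeed, if $Q'\subsetneq Q$, then $\partial_1\phi_Q$ does not depend on $\omega_1$ inside $Q'$, while $\partial_1\phi_{Q'}$ integrates to zero in $\omega_1$. The same holds for the second coordinate. Hence $\int\|\nabla g_j\|^2\le\alpha^2J=a^2$ for every sample.

On each square of side $2^{-j}$, the gradient $\nabla g_j$ is affine. An inactive square therefore contributes at least $c4^{-j}$ to this integral. So there are at most $Ca^24^j$ inactive squares of that side. By Cauchy–Schwarz and (9), with sums over all squares of side $2^{-j}$,
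$$\mathbb E\,\xi(g_{j+1}-g_j)\ge\alpha\Big[\sum_Q\mathbb E|\xi(\phi_Q)|-\Big(Ca^24^j\sum_Q\mathbb E\,\xi(\phi_Q)^2\Big)^{1/2}\Big]\ge\frac{\alpha(c-Ca)}{\sqrt n}.$$
Choose $a$ so that $Ca\le c/2$, and sum over $j$. This gives $\mathbb E\xi(g_{J-1})\ge c\sqrt{J/n}$, as required. ∎

### B.2 A class that cancels the sampling noise

**Proposition 1.** Let $L\le M$ be a power of two with $LM\le n$. If $K=3$, assume $L=M$. Put $r_*=L^2M^{1-1/d}/n$. There are $\mathcal D$, $\mathcal F$, a number $\rho\asymp L^{3/2}M^{1/2-1/d}/\sqrt n$, and a predictor $\hat f\in\mathcal F$ depending on $S_{\rm tr}$, such that:

1. $\mathcal N(\epsilon)=1$ for $\epsilon\ge\rho$, and $\log\mathcal N(\epsilon)\le2KLM\log(2\rho/\epsilon)$ for $\epsilon<\rho$.
2. $\mathfrak R\le Cr_*$.
3. The gap of $\hat f$ satisfies
$$\mathbb E\big[\mathrm{smCE}(\hat f,\mathcal D)-\mathrm{smCE}(\hat f,S_{\rm tr})\big]\ge\frac{c\,\kappa_K(M)-C(M/L)^{1/2-1/d}}{\sqrt n}-Cr_*.\tag{10}$$

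*Proof.* **Step 1: the class.** Let $N=M/L$. Call $Z=(\lceil N\tau\rceil,Y)\in[N]\times[K]$ the *group* of an observation. Given $Z=z$, the variable $\tau$ is supported on an interval, where its density is at least $N/(2K)$. Its quantile function $q_z$ is therefore $(2K/N)$-Lipschitz.

Write $\tau=q_Z(U)$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Then $V=\gamma_Z(U)$, where $\gamma_z=\iota\circ\gamma\circ q_z$ is $\lambda$-Lipschitz with $\lambda=CLs$. Let $X=(Z,U)$, let $\mathcal D$ be the law of $(X,Y)$, and put $f_0(z,u)=\gamma_z(u)$.

Set $\eta=L\sqrt{N/n}\le1$ and $\rho=\lambda\eta$. Let $\mathcal F$ consist of all predictors
$$f(z,u)=\gamma_z(T_z(u)),$$
where each $T_z:[0,1]\to[0,1]$ is continuous, is affine between consecutive multiples of $L^{-2}$, and satisfies $\|T_z-\mathrm{id}\|_\infty\le\eta$.

Every $f\in\mathcal F$ is within $\rho$ of $f_0$. The class has $KN(L^2+1)\le2KLM$ parameters, each in an interval of length at most $2\eta$. Discretizing them to precision $\epsilon/\lambda$ proves part 1. Dudley's entropy bound gives $\mathfrak R\le C\rho\sqrt{LM/n}\le Cr_*$, which is part 2.

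**Step 2: the training CE is small.** Let $n_z$ be the number of training observations in group $z$. If $n_z\ge1$, let $F_z$ be the empirical distribution function of their values $U_i$, and let $\hat T_z$ interpolate $F_z$ linearly at the multiples of $L^{-2}$. Define $\hat f$ by taking $T_z=\hat T_z$ when $n_z\ge1$ and $\|\hat T_z-\mathrm{id}\|_\infty\le\eta$, and $T_z=\mathrm{id}$ otherwise.

For a nonempty group, let $W_z$ be the 1-Wasserstein distance between the uniform law and the empirical law of the points $T_z(U_i)$ in that group. Define $\hat W_z$ in the same way using $\hat T_z$. Put $\bar\ell_h(z)=\mathbb E[\ell_h(V,Y)\mid Z=z]$. Since $u\mapsto\ell_h(\gamma_z(u),y)$ is $2\lambda$-Lipschitz,
$$\mathrm{smCE}(\hat f,S_{\rm tr})\le\sup_{h\in\mathcal H}\frac1n\sum_i\bar\ell_h(Z_i)+\frac{2\lambda}n\sum_zn_zW_z.\tag{11}$$

For the first term, note that $\mathbb E\bar\ell_h(Z)=0$. Symmetrize and apply Lemma 2 with independent signs. For $2^k<KN$, use the lines through $(\bar\ell_h(Z_i))_i$ with $h\in\mathcal H_{2^k}$. For $2^k\ge KN$, use the space of all functions of the group, which has dimension at most $KN$. The expectation of the first term is then at most
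$$\frac C{\sqrt n}\Big(1+\sum_{2^k<KN}2^{k(1/2-1/d)}\Big)\le\frac{CN^{1/2-1/d}}{\sqrt n},$$
because either $d\ge3$ or $N=1$.

For the second term, put $D_z=\|F_z-\mathrm{id}\|_\infty$. If $\hat T_z$ is rejected, then $D_z>\eta$ and $W_z\le D_z$. Hence $W_z\le\hat W_z+D_z^2/\eta$ always. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\Pr(D_z>x\mid n_z)\le2e^{-2n_zx^2}$. It gives $\mathbb E[n_zD_z^2\mid n_z]\le1$.

Now condition on the counts $n_{zj}$ of group $z$ in the $L^2$ interpolation intervals. The map $\hat T_z$ sends the points of the $j$th interval to independent uniform points in an interval of length $n_{zj}/n_z$. These image intervals tile $[0,1]$. Transporting mass within each of them gives
$$\mathbb E[n_z\hat W_z\mid(n_{zj})_j]\le\frac1{n_z}\sum_jn_{zj}^{3/2}\le\Big(\frac1{n_z}\sum_jn_{zj}^2\Big)^{1/2}.$$
Since $\mathbb E[\sum_jn_{zj}^2\mid n_z]\le n_z+n_z^2/L^2$, we obtain $\mathbb E[n_z\hat W_z\mid n_z]\le1+\sqrt{n_z}/L$. The expectation of the second term in (11) is thus at most
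$$2\lambda\Big(\frac{KN}n+\frac1L\sqrt{\frac{KN}n}+\frac{KN}{n\eta}\Big)\le Cs\sqrt{N/n}.$$
Using $s\le N^{-1/d}$, we conclude that
$$\mathbb E\,\mathrm{smCE}(\hat f,S_{\rm tr})\le CN^{1/2-1/d}/\sqrt n.\tag{12}$$

**Step 3: the two errors cannot both be small.** Write $P_n$ and $P$ for training and population averages, and put $\ell_{f,g}(x,y)=\ell_{h_g}(f(x),y)$. Define
$$\Xi(g)=\sup_{f\in\mathcal F}\big|(P_n-P)(\ell_{f,g}-\ell_{f_0,g})\big|.$$
Fix $g\in\mathcal G$. By (1) and Hoeffding's inequality, the process inside the absolute value has sub-Gaussian increments for the metric $C\|f-f'\|_\infty/\sqrt n$. It vanishes at $f_0$. Part 1 and Dudley's bound give $\mathbb E\Xi(g)\le Cr_*$. Replacing one observation changes $\Xi(g)$ by at most $4\rho/n$.

The map $\Xi$ is a seminorm. Its supremum over $\mathcal G$ is therefore at most twice its maximum over a $\frac12$-net, which can be chosen with at most $5^M$ elements. McDiarmid's inequality gives
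$$\mathbb E\sup_{g\in\mathcal G}\Xi(g)\le Cr_*+C\rho\sqrt{M/n}\le Cr_*.$$

Now use (8), the identity $P\ell_{f_0,g}=0$, and the symmetry of $\mathcal H$. For every $g\in\mathcal G$,
$$c_0\,\xi(g)\le(P_n-P)\ell_{\hat f,g}+\Xi(g)\le\mathrm{smCE}(\hat f,S_{\rm tr})+\mathrm{smCE}(\hat f,\mathcal D)+\Xi(g).$$
Take the supremum over $g$ and then expectations. Applying Lemma 5 and subtracting twice (12) proves (10). ∎

We record the two forms of (10) used below. If $d\ge3$, its right-hand side is at least
$$\frac{M^{1/2-1/d}}{\sqrt n}\Big(c-CL^{-1/6}-CL^2\sqrt{M/n}\Big).$$
In this case, fix $L$ to be a large constant. If $d=2$, then $L=M$ and $r_*=M^{5/2}/n$. It follows that
$$\mathbb EG_{\rm pop}\ge c\,\frac{\kappa_K(M)}{\sqrt n}\qquad\text{whenever}\quad\begin{cases}C\le M\le cn&\text{if }d\ge3,\\ C\le M\le n^{1/5}&\text{if }d=2.\end{cases}\tag{13}$$

### B.3 Proof of Theorem 3

It suffices to attain each of the two terms of $\Psi_K$ by a separate example.

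**The terms $r$ and $n^{-1/2}$.** Let $Y\equiv1$, and consider predictors $f=(1-\varphi)e_1+\varphi e_2$ with $0\le\varphi\le1$. Under any distribution of inputs, the smooth CE of $f$ equals the mean of $\varphi$.

Take $X$ uniform on $[2n]$, and let $\varphi$ range over $r\mathbf 1_E$ for $E\subset[2n]$. Then $\mathfrak R\le r\,\mathbb E(\varepsilon_{1,2}-\varepsilon_{1,1})_+=r/2$. Choosing $E$ to be the set of unobserved points gives $G_{\rm pop}\ge r/2$.

Next take $X$ uniform on $\{0,1\}$ and the single predictor with $\varphi(x)=x$. Then $\mathfrak R=0$ and $\mathbb EG_{\rm pop}=\mathbb E(\frac12-\frac1n\sum_iX_i)_+\ge c/\sqrt n$, with $c$ universal. This proves the first assertion for $K=2$.

**The term $\psi_K(nr)/\sqrt n$.** Let $K\ge3$ and $r'=\min(r,n^{-1/d})$. We first attain $c_K\psi_K(nr')/\sqrt n$. If $nr'$ is bounded by a constant depending on $K$, the single predictor above suffices.

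Otherwise, let $\theta>0$ be a small constant depending on $K$. Let $M$ be the largest power of $2^d$ not exceeding
$$\theta(nr')^{d/(d-1)}\quad\text{if }d\ge3,\qquad\theta(nr')^{2/5}\quad\text{if }d=2.$$
Then $M$ lies in the range of (13), $\mathfrak R\le Cr_*\le r$, and $\kappa_K(M)\ge c_K\psi_K(nr')$. This gives the required bound.

It remains to compare $r'$ with $r$ when $r>n^{-1/d}$. If $d\ge3$, then $\psi_K(nr)/\sqrt n\le\sqrt2\,r$, and the term $r$ has already been attained. If $d=2$, then $nr\le n=(nr')^2$, so $\psi_3(nr)\le\sqrt2\,\psi_3(nr')$. The first assertion follows.

**The case $K\ge nr$.** All constants here are universal. Let $a\ge1$ be a constant to be chosen. If $nr<2a$, the single predictor suffices. Otherwise put $M=\lfloor nr/(2a)\rfloor$, so that $1\le M\le n$ and $2M\le K$.

Let $X$ be uniform on $[M]$, and let $Y$ be uniform on $\{2X-1,2X\}$. The class consists of the predictors
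$$f_\theta(j)=(\tfrac12+\theta_j)e_{2j}+(\tfrac12-\theta_j)e_{2j-1},\qquad|\theta_j|\le\rho:=\min\big(\tfrac12,a\sqrt{M/n}\big).$$
Cauchy–Schwarz gives $\mathfrak R\le\rho\sqrt{2M/n}\le r$.

Let $n_j$ count the observations with $X=j$. Let $\frac12+\hat\theta_j$ be the frequency of label $2j$ among them, with $\hat\theta_j=0$ if $n_j=0$. Choose $\theta_j$ by clipping $\hat\theta_j$ to $[-\rho,\rho]$. Then $|\hat\theta_j-\theta_j|\le\hat\theta_j^2/(a\sqrt{M/n})$ and $\mathbb E[n_j\hat\theta_j^2]\le\frac14$. Hence
$$\mathbb E\,\mathrm{smCE}(f_\theta,S_{\rm tr})\le\mathbb E\sum_j\frac{n_j}n|\hat\theta_j-\theta_j|\le\frac1{4a}\sqrt{M/n}.$$

The values $f_\theta(j)$ are at distance at least one from each other. Therefore
$$h(v)=\frac1{2\sqrt2}\sum_j\mathrm{sign}(\theta_j)\big(\tfrac12-\|v-f_\theta(j)\|\big)_+(e_{2j-1}-e_{2j})$$
belongs to $\mathcal H$. It shows that $\mathrm{smCE}(f_\theta,\mathcal D)\ge\frac1{4M}\sum_j|\theta_j|$.

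With probability at least $1-e^{-1}-\frac14$, we have $1\le n_j\le4n/M$. Given such an $n_j$, the Paley–Zygmund inequality gives $|\hat\theta_j|\ge\frac18\sqrt{M/n}$ with probability at least $3/16$. Since $\rho\ge\frac12\sqrt{M/n}$, it follows that $\mathbb E|\theta_j|\ge c\sqrt{M/n}$, where $c$ does not depend on $a$. A large enough $a$ now gives
$$\mathbb EG_{\rm pop}\ge c'\sqrt{M/n}\ge c''\sqrt{r+1/n}.\qquad∎$$

### B.4 Proof of Corollary 1

Constants here depend on $K$ and $p$. Dudley's bound gives $\mathfrak R\le C/\sqrt n$. The upper bounds follow from Theorem 1, with $\epsilon=n^{-1/2}$ for $K\le3$ and $\epsilon=n^{-1/(2+p(1-2/d))}$ for $K\ge4$.

For $K=2$, and for bounded $n$, the single predictor of Section B.3 gives the lower bound. Otherwise use Proposition 1. Since $\log x\le x^p/p$, its class satisfies the entropy condition whenever $2KLM(2\rho)^p\le p$. This allows
$$M\asymp n^{p/(2+p(1-2/d))}\quad\text{if }d\ge3,\qquad M\asymp n^{p/(4+3p)}\quad\text{if }d=2.$$
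Because $p<2$, these choices lie in the range of (13) for large $n$. Substituting them into (13) gives the stated rates. ∎

### B.5 Proof of Corollary 2

The iteration is gradient descent on the empirical cross-entropy $L_n$, in the product of $K$ copies of the reproducing kernel Hilbert space of $k$. Softmax is 1-Lipschitz and $k(x,x)\le1$, so $L_n$ is 1-smooth. The descent lemma gives
$$\frac w2\sum_{t<T}\|\nabla L_n(g^{(t)})\|^2\le L_n(0)=\log K.$$
By Cauchy–Schwarz, all iterates up to time $T$ lie in the ball of radius $B=\sqrt{2wT\log K}$.

Let $\mathcal F$ be the image of this ball under softmax. Its Rademacher complexity is at most $\sqrt{\pi/2}$ times its Gaussian complexity. By the Sudakov–Fernique inequality, the latter is at most the Gaussian complexity of the ball, which is at most $B\sqrt{K/n}$. Thus $\mathfrak R\le r$, and Theorem 2 applies. ∎
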